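# Deletions announced and unannounced: submodular maximization under matroid constraints with arbitrary expirations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset that survives $d$ deletions must hold $\Omega(d)$ items. Many deletions, however, are scheduled in advance, and they may eventually remove the whole dataset. We study streams in which every item announces a *deadline* on arrival, the deadlines come in any order, and an adversary who sees the algorithm's memory deletes up to $d$ further items.

We make two contributions. First, we prove a general simulation theorem. Any deterministic streaming rule that builds a sequence of at most $K$ items by appending can be run for all deadlines at once while storing $O(K)$ items. Unless the returned sequence is full, every live item is accounted for by a tree of executions at most ten times its size. Second, we give a deterministic single-pass $(1-\varepsilon)/(40p+20)$-approximation for maximizing a non-decreasing submodular function under a $p$-matroid or $p$-matchoid constraint of rank $k$. If the optimum lies in a known range $[1,\Delta]$, the algorithm uses $O((k+d)\log(\Delta)/\varepsilon)$ words, however many items expire. For fixed $p$ and $\varepsilon$, this coreset size is optimal. With memory polynomial in $k+d$, of degree depending on $\varepsilon$, the ratio improves to $(1-\varepsilon)/(8p+4)$, and to $(1-\varepsilon)/3$ for a cardinality constraint.

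## I. Introduction

Selecting a small representative subset of a large dataset is often modeled as submodular maximization. When items can later be deleted, one keeps a *deletion-robust coreset* from which a new solution can be extracted. Zhang, Tatti and Gionis [1] asked how many items such a coreset must remember. For a $p$-matroid of rank $k$ and $d$ deletions by a static adversary, they obtained a $(1-2\varepsilon)/(4p)$-approximation in one pass with $k+d/\varepsilon$ items. The linear dependence on $d$ is unavoidable [2].

This answer treats every deletion as a surprise. Consider a movie recommender. It cannot foresee which few titles a user has already watched, but it knows when each license ends. Likewise, requests to erase personal data are unexpected, while retention periods are fixed when the data is collected. If scheduled removals are counted in $d$, then $d$ soon reaches the size of the dataset and the coreset bound says nothing.

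In this paper we ask whether memory has to grow with all deletions or only with the unannounced ones.

If items expire in their order of arrival, we are in the sliding-window model, where smooth histograms [6] adapt streaming algorithms at a constant loss [7], [8]. Arbitrary deadlines are harder. Zhao et al. [10] study them under a cardinality constraint, and their algorithms with unconditional guarantees store either all live items or one summary per possible lifespan. Blank et al. [11] develop the general expiration model and remark that the smooth-histogram framework seems inapplicable to it.

The obstacle is the following. A smooth histogram discards the executions that lie between two similar ones, and each query pays for this once. With arbitrary deadlines, new items can land inside a discarded range. Executions must then be restarted there from inexact states and discarded again, so the loss can compound. We show how to keep it constant with linear memory.

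**Table I.** Single-pass algorithms for non-decreasing submodular functions. Here $L$ is the maximum lifespan, $\Delta$ bounds the range of values, and $h$ depends only on $\varepsilon$.

| | Deadlines | Other deletions | Constraint | Ratio | Memory |
|---|---|---|---|---|---|
| [1] | none | $d$, static | $p$-matroid | $(1-2\varepsilon)/(4p)$ | $k+d/\varepsilon$ |
| [3], [12] | none | $d$, adaptive | $p$-matroid | $1/(4p)$ | $O(dk)$ |
| [7] | in order | none | cardinality | $1/3-\varepsilon$ | $O(k\log^2(k\Delta)/\varepsilon^2)$ |
| [8], [12] | in order | none | $p$-matroid | $(1-\varepsilon)/(8p)$ | $O(k\log(\Delta)/\varepsilon)$ |
| [10] | arbitrary | none | cardinality | $1/2-\varepsilon$ | $O(Lk\log(k)/\varepsilon)$ |
| [10] | arbitrary | none | cardinality | $1/3-\varepsilon$ | all live items |
| This paper | arbitrary | $d$, adaptive | $p$-matchoid | $(1-\varepsilon)/(40p+20)$ | $O((k+d)\log(\Delta)/\varepsilon)$ |
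| This paper | arbitrary | $d$, adaptive | $p$-matchoid | $(1-\varepsilon)/(8p+4)$ | $O_\varepsilon((k+d)^h\log\Delta)$ |
| This paper | arbitrary | $d$, adaptive | cardinality | $(1-\varepsilon)/3$ | $O_\varepsilon((k+d)^h\log\Delta)$ |

Our contributions are the following.

- We give a replacement for smooth histograms that works for arbitrary deadlines (Theorem 1). It applies to every deterministic rule that only appends items, and it does not use submodularity. It loses a factor $10$ with linear memory, or $2+\varepsilon$ with polynomial memory.
- We determine the coreset size needed for a constant approximation under both kinds of deletions. For fixed $p$, a sufficiently small constant ratio and an optimum in $[1,\Delta]$, it is $\Theta((k+d)\log\Delta)$ (Theorems 5 and 7). The length of the stream and the numbers of live and expired items play no role.
- We obtain constant-factor semi-streaming algorithms for matchings whose edges expire in any order. They use $O(n)$ words on unweighted $n$-vertex graphs, and $O(n\log(nW))$ words for weights in $[1,W]$. The linear bound matters here, since quadratic memory would hold the entire graph.

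Our ratios are weaker by constant factors than the best ones for streams without deadlines, and we do not claim that they are optimal.

Section II defines the problem and Section III reviews related work. Section IV presents the simulation, and Section V applies it to submodular maximization. Section VI concludes.

## II. Problem definition

**Submodularity.** For $f:2^V\to\mathbb R_+$, write $f(v\mid X)=f(X+v)-f(X)$. We assume that $f(\emptyset)=0$ and that $f$ is non-decreasing and submodular, that is, $f(v\mid X)\ge f(v\mid Y)\ge 0$ whenever $X\subseteq Y$.

**$p$-matchoid.** Let $\mathcal M_j$ be matroids on ground sets $N_j\subseteq V$, where each item lies in at most $p$ of the sets $N_j$. A set $X$ is *feasible* if $X\cap N_j$ is independent in $\mathcal M_j$ for all $j$. The rank $k$ is the largest size of a feasible set. We assume that every singleton is feasible. An intersection of $p$ matroids, called a $p$-matroid, is a special case. The matchings of a graph form a $2$-matchoid.

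**Deadlines and queries.** Items arrive one at a time, and item $v$ carries a real deadline $t(v)$. Let $V_t$ be the set of items that have arrived so far and satisfy $t(v)\ge t$. A *query* is a pair $(t,D)$ with $D\subseteq V_t$ and $|D|\le d$. Its optimum is
$$\mathrm{OPT}=\max\{f(X): X\subseteq V_t\setminus D,\ X\text{ feasible}\}.$$
Thus $d$ counts only the deleted items that would otherwise still be live. Queries may be posed at any moment.

**Problem 1 (Robust coreset with deadlines).** Given $k$, $d$, $p$ and $\Delta\ge2$, read the stream once and maintain a small set of items. Answer every query that has $1\le \mathrm{OPT}\le\Delta$ with a feasible set of stored items from $V_t\setminus D$ whose value approximates $\mathrm{OPT}$.

If all non-zero singleton values lie in $[1,W]$, then $\Delta=\max\{2,kW\}$ covers every query with a positive optimum.

The value and independence oracles are called on stored items only. A *word* holds an item with its deadline, a sum of values of $f$, or a counter. Our algorithms are deterministic, so their guarantees hold against an *adaptive* adversary, who sees the memory before choosing arrivals and queries.

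## III. Related work

**Deletion-robust submodular maximization.** Mirzasoleiman et al. [3] cascade $d+1$ copies of a streaming algorithm. Coresets of size near-linear in $k+d$ were given by Mitrović et al. [4] and Kazemi et al. [5] for a cardinality constraint, and by Dütting et al. [2] for a matroid. Zhang et al. [1] reach linear size by sampling items with probability inversely proportional to their marginal gain. Our rule in Section V is a deterministic analogue of that idea, implemented on parallel copies as in [3].

**Sliding windows.** Smooth histograms are due to Braverman and Ostrovsky [6]. Epasto et al. [7] use them to obtain the ratio $1/3-\varepsilon$ for a cardinality constraint. Chen et al. [8] give a reduction for general constraints that loses a factor $2+\varepsilon$. Crouch et al. [9] treat matchings. These results rely on items expiring in their order of arrival.

**Arbitrary expirations.** Blank et al. [11] study counting, sampling, diameter and $k$-center. The work closest to ours is the HistStreaming heuristic of Zhao et al. [10]. It keeps executions sorted by deadline, creates a new one by copying its successor, attaches a compensation term to the copy, and discards executions between two close ones. Its guarantee assumes that the skipped items are insignificant. Algorithm 1 shares this outline. Its conditions for copying and discarding, and their analysis, are new.

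**Streaming submodular maximization.** Without deletions, thresholding gives $1/2-\varepsilon$ for a cardinality constraint [14], and this is tight [15]. For one matroid, the ratio $0.3178$ of Feldman et al. [16] was recently shown to be optimal in near-linear memory [17]. We build on the $1/(4p)$ exchange algorithms of Chakrabarti and Kale [12] and Chekuri et al. [13], and we prove the properties that we need.

## IV. The proposed simulation algorithm

A *rule* is a deterministic procedure that, given a sequence $S$ of items and an item $v$, either accepts or rejects. We then say that $S$ accepts or rejects $v$. A *chain* is a sequence in which each item is accepted by the sequence before it.

A *tree* is a finite non-empty set $Z$ of chains that is closed under taking prefixes. Its *nodes* are its non-empty chains, and $|Z|$ is their number. A tree *blocks* $v$ if one of its chains rejects $v$. It *covers* $v$ if it blocks $v$ or one of its chains ends with $v$.

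An ordinary execution of a rule produces one chain, whose prefixes cover the stream. Under deadlines, we settle for a chain that lies in a covering tree of comparable size.

**Theorem 1.** *Fix a rule and an integer $K\ge1$. At any moment and for any $t$, Algorithm 1 provides a chain $S$ of at most $K$ items of $V_t$. Either $|S|=K$, or $S$ belongs to a tree of size at most $C|S|$ that covers all of $V_t$. Apart from the memory needed to evaluate the rule, the parameters can be set to give either*

1. *$C=10$ with $O(K)$ words, or*
2. *$C=2+\delta$ with $O_\delta(K^h)$ words, for any $\delta\in(0,1]$, where $h$ depends only on $\delta$.*

As an example, let the items be edges of an $n$-vertex graph. Let a chain accept exactly the edges disjoint from it, and take $K=\lfloor n/2\rfloor$. A chain of length $K$ is a maximum matching. Otherwise, the endpoints of the edges in the tree form a vertex cover of $V_t$ of size at most $20|S|$. So $S$ is a $1/20$-approximate matching, maintained in $O(n)$ words.

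The algorithm has two parameters $a,\gamma>0$ with $\gamma(1+a)<1$. We set
$$C=1+\frac1\gamma,\qquad \mu=\gamma(1+a),\qquad \lambda=\frac{1-\mu}{1+\mu/a}.$$

It maintains a list of *runs* $1,\dots,m$ with thresholds $t_1<\dots<t_m$. Run $i$ holds a chain $S_i$ of length $s_i$ and a number $b_i\ge0$, its *debt*. The last run is a sentinel with $t_m=\infty$, an empty chain and $b_m=0$. The algorithm also keeps a *floor* $t_0<t_1$ with a chain $S_0$. Initially the sentinel is the only run, $t_0=-\infty$ and $S_0$ is empty.

In the analysis, run $i$ has a covering tree of size at most $s_i+b_i/\gamma$. The trees are never stored. Since we can afford size $Cs_i$, the run has *slack* $q_i=s_i-b_i$. Define
$$\mathrm{lo}_i=b_i-aq_i,\qquad \mathrm{hi}_i=b_i+\mu q_i=b_i+\gamma(s_i-\mathrm{lo}_i).$$
For $i<j$, let $\ell_{ij}$ be the length of the longest common prefix of $S_i$ and $S_j$, and let
$$\beta_{ij}=b_i+\gamma(s_i-\ell_{ij}).$$
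This is the debt that run $j$ would have if it used the tree of run $i$. We call the pair $(i,j)$

- *safe* if $\beta_{ij}\le s_j$;
- *left-linked* if $\ell_{ij}\ge \mathrm{lo}_i$;
- *right-linked* if $\ell_{ij}\ge \mathrm{lo}_j$ and $b_i\le b_j+\lambda q_j$;
- *linked* if it is left-linked or right-linked.

The runs between a safe pair can be discarded without harming the guarantee. Doing so at every opportunity, however, may leave neighbors that have little slack and a short common prefix, which prevents later discards. We therefore keep all neighbors linked.

> **Algorithm 1:** Feeding an item $v$ to the simulation
>
> 1. *Extend.* For every run $i\ge1$ with $t_i\le t(v)$, append $v$ to $S_i$ if $S_i$ accepts it.
> 2. *Fork.* Suppose that $t_{j-1}<t(v)<t_j$ for some $j\ge 1$ and that $S_j$ accepts $v$. If $j=1$ or $(j-1,j)$ is left-linked, insert a run with threshold $t(v)$, chain $S_j$ followed by $v$, and debt $s_j$.
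> 3. *Raise the floor.* If some run has length $K$, let $i$ be the last such run. Set $(t_0,S_0)\gets(t_i,S_i)$ and remove runs $1,\dots,i$.
> 4. *Reduce debts.* For $i=1,\dots,m-1$ in order, set $b_{i+1}\gets\min\{b_{i+1},\beta_{i,i+1}\}$.
> 5. *Discard.* If some pair $(i,j)$ with $j\ge i+2$ is linked and safe, remove the runs strictly between them and return to Step 4.
>
> *Chain provided for $t$:* $S_0$ if $t\le t_0$, and otherwise $S_j$, where $t_{j-1}<t\le t_j$.

### A. Proof of Theorem 1

We first relate the two kinds of links to safety.

**Lemma 2.** *If $(i,j)$ is left-linked, then $\beta_{ij}\le\mathrm{hi}_i$. If it is right-linked but not left-linked, then it is safe.*

*Proof.* The first claim follows from $\mathrm{hi}_i=b_i+\gamma(s_i-\mathrm{lo}_i)$. In the second case,
$$aq_i<b_i-\ell_{ij}\le b_j+\lambda q_j-\mathrm{lo}_j=(\lambda+a)q_j.$$
Hence $s_i-\ell_{ij}=q_i+(b_i-\ell_{ij})\le(1+1/a)(\lambda+a)q_j$. Since $\gamma(1+1/a)=\mu/a$, we get
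$$\beta_{ij}\le b_j+\Big(\lambda+\frac{\mu}{a}(\lambda+a)\Big)q_j=b_j+q_j=s_j,$$
by the choice of $\lambda$. ∎

**Lemma 3.** *After each item has been fed, the following hold.*

- *(a) Every run except the sentinel has $0\le b_i\le s_i-1$. All items of $S_i$ have deadline at least $t_i$.*
- *(b) Every pair $(i,i+1)$ of runs is linked.*
- *(c) For every run $i$, some tree $Z_i\ni S_i$ of size at most $s_i+b_i/\gamma$ covers all fed items with deadline at least $t_i$.*
- *(d) For every run $i$, some tree $Y_i\ni S_i$ of size at most $Cs_i$ covers all fed items with deadline greater than $t_{i-1}$.*

*Proof.* All claims hold initially. Claim (a) holds when a run is created. Afterwards its chain grows only by items with deadline at least $t_i$, and its debt only decreases to non-negative values.

For the other claims, let $Z_{ij}$ be the tree $Z_i$ together with all prefixes of $S_j$, for $i<j$. It covers everything that $Z_i$ covers, and
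$$|Z_{ij}|\le s_i+b_i/\gamma+s_j-\ell_{ij}=s_j+\beta_{ij}/\gamma. \tag{1}$$
In particular, $|Z_{ij}|\le Cs_j$ if the pair is safe. We check the steps in turn.

*Step 1.* If $S_i$ rejects $v$, then $Z_i$ and $Y_i$ already block $v$. If it accepts, add the extended chain to both trees. Each size grows by one, and each allowed size grows by at least one. Appending items leaves debts unchanged, does not decrease any $\ell_{ij}$ or $q_j$, and does not increase any $\mathrm{lo}_i$. So links are preserved. The only tree that may now fail to cover $v$ is $Y_j$ with $t_{j-1}<t(v)<t_j$, and only if $S_j$ accepts $v$.

*Step 2.* Suppose that a run $j'$ is inserted. For both of its trees take $Y_j$ together with the new chain. The size is at most
$$Cs_j+1=s_{j'}+b_{j'}/\gamma\le Cs_{j'}.$$
The tree $Y_j$ no longer has to cover $v$. The pair $(j',j)$ is left-linked, because its common prefix has length $s_j=b_{j'}$. If $j'$ has a predecessor, the two are left-linked, because $S_{j'}$ extends $S_j$.

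Suppose instead that $S_j$ accepts $v$ but no run is inserted. Then $(j-1,j)$ is linked and not left-linked, so it is safe by Lemma 2. Replace $Y_j$ with $Z_{j-1,j}$, which covers $v$ after Step 1.

*Step 3.* The requirements on the remaining runs do not change.

*Step 4.* If $b_{i+1}$ drops to $\beta_{i,i+1}$, replace $Z_{i+1}$ with $Z_{i,i+1}$. Then (c) follows from (1). Both $b_{i+1}$ and $\mathrm{lo}_{i+1}=(1+a)b_{i+1}-as_{i+1}$ decrease. The only link condition that this could violate is $b_i\le b_{i+1}+\lambda q_{i+1}$, and it holds because $\beta_{i,i+1}\ge b_i$.

*Step 5.* The new neighbors $i$ and $j$ are linked and safe. Replace $Y_j$ with $Z_{ij}$. ∎

It remains to bound the memory. We record three properties of the list at the end of Algorithm 1. First, by Lemma 3(b), neighbors satisfy $\ell_{i,i+1}\ge\min\{\mathrm{lo}_i,\mathrm{lo}_{i+1}\}$, and therefore
$$\ell_{ij}\ge\min\{\mathrm{lo}_i,\dots,\mathrm{lo}_j\}\quad\text{for all } i<j. \tag{2}$$
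Second, no pair $(i,j)$ with $j\ge i+2$ is both linked and safe. Third, $b_{i+1}\le\beta_{i,i+1}$ for all $i$. Together with (2) and Lemma 2, this gives
$$\mathrm{lo}_{i+1}>\mathrm{lo}_i\ \Longrightarrow\ b_{i+1}\le\mathrm{hi}_i. \tag{3}$$

The next lemma is the core of the argument. Along the list, $\mathrm{hi}$ must on average fall in proportion to the slack, and it is confined to $[0,K]$.

**Lemma 4.** *For $a=1/2$ and $\gamma=1/9$, we have $\sum_i q_i=O(K)$.*

*Proof.* Here $\mu=1/6$ and $\lambda=5/8$. We may assume $m\ge3$. Call an index $i\in\{2,\dots,m-1\}$ a *valley* if $\mathrm{lo}_i<\min\{\mathrm{lo}_{i-1},\mathrm{lo}_{i+1}\}$, and *regular* otherwise.

Let $i$ be regular, and suppose that $\mathrm{hi}_{i-1}\le b_{i+1}+\lambda q_{i+1}$. If $(i-1,i+1)$ is left-linked, then $\beta_{i-1,i+1}\le\mathrm{hi}_{i-1}\le s_{i+1}$, so it is safe. If not, then (2) gives $\ell_{i-1,i+1}\ge\mathrm{lo}_{i+1}$. As $b_{i-1}\le\mathrm{hi}_{i-1}$, the pair is right-linked, and it is safe by Lemma 2. In both cases run $i$ would have been discarded. Hence
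$$\mathrm{hi}_{i-1}-\mathrm{hi}_{i+1}>(\lambda-\mu)q_{i+1}=\tfrac{11}{24}\,q_{i+1}\quad\text{for regular } i. \tag{4}$$

Now let $i$ be a valley. By (3),
$$aq_{i+1}=b_{i+1}-\mathrm{lo}_{i+1}<\mathrm{hi}_i-\mathrm{lo}_i=(a+\mu)q_i,$$
so $q_{i+1}<\frac43q_i$. Using (3) again,
$$\mathrm{hi}_{i+1}\le\mathrm{hi}_i+\mu q_{i+1}\le b_i+\tfrac7{18}q_i.$$
On the other side, $\ell_{i-1,i}\ge\mathrm{lo}_i$, and so
$$b_i\le\beta_{i-1,i}\le\mathrm{hi}_{i-1}+\gamma(\mathrm{lo}_{i-1}-\mathrm{lo}_i)\le(1+\gamma)\,\mathrm{hi}_{i-1}-\gamma(b_i-aq_i).$$
This rearranges to $\mathrm{hi}_{i-1}\ge b_i-\frac1{20}q_i$. Since $\frac7{18}+\frac1{20}<\frac49$, we obtain
$$\mathrm{hi}_{i-1}-\mathrm{hi}_{i+1}\ge-\tfrac49\,q_i\quad\text{for every valley } i. \tag{5}$$

Let $E=\sum_{i\text{ regular}}q_{i+1}$ and $F=\sum_{i\text{ valley}}q_i$. Every valley $i\ge3$ follows a regular index, so $F\le E+K$. The left-hand sides of (4) and (5) telescope:
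$$2K\ge\mathrm{hi}_1+\mathrm{hi}_2-\mathrm{hi}_{m-1}-\mathrm{hi}_m\ge\tfrac{11}{24}E-\tfrac49F\ge\tfrac1{72}E-\tfrac49K.$$
Thus $E\le176K$. Every run after the second follows a regular index or a valley, so $\sum_iq_i\le 2K+E+\frac43F=O(K)$. ∎

*Proof of Theorem 1.* If $t\le t_0$, then $S_0$ has length $K$ and lies in $V_t$. Otherwise $S_j$ lies in $V_t$, and the tree $Y_j$ of Lemma 3 covers $V_t$.

For the first memory bound, take $a=1/2$ and $\gamma=1/9$, so that $C=10$. Every run except the sentinel has $q_i\ge1$, so Lemma 4 shows that there are $O(K)$ runs. We store their chains in a prefix tree. By (2), its number of nodes is at most
$$\sum_{i<m}(s_i-\ell_{i,i+1})\le\sum_{i<m}(s_i-\mathrm{lo}_i)+\sum_{i<m}\max\{0,\mathrm{lo}_i-\mathrm{lo}_{i+1}\}.$$
The first sum is $(1+a)\sum_iq_i$. The second equals $\mathrm{lo}_1-\mathrm{lo}_m\le K$ plus the sum of the increases of $\mathrm{lo}$ along the list. By (3), an increase from $i$ to $i+1$ is at most $\mathrm{hi}_i-\mathrm{lo}_i=(a+\mu)q_i$. Both sums are therefore $O(K)$. The chain $S_0$ adds at most $K$ items, and feeding an item temporarily adds $O(m)$ nodes.

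The second memory bound is proved in Appendix A. ∎

## V. The proposed streaming algorithm

Theorem 1 counts nodes, whereas an item of a submodular solution can have any value. We therefore design a rule under which all accepted items contribute nearly equally. This also limits the damage that one deletion can cause. Fix $\varepsilon\in(0,1)$ and a guess $\Gamma$ for the optimum. Let $g=\min\{f,\Gamma\}$, which is again non-decreasing and submodular.

**One copy of the exchange algorithm.** A *copy* holds the set $A$ of items it has ever taken, weights $w$ on $A$, and a feasible set $I\subseteq A$. Both sets start empty.

Consider an item $v\notin A$ and a matroid with $v\in N_j$. If $(I\cap N_j)+v$ is dependent, let $u_j$ be a lightest item other than $v$ on its unique circuit, with ties broken in a fixed way, and put $\pi_j(v)=w(u_j)$. In all other cases, including $v\in A$, put $\pi_j(v)=0$. The *price* of $v$ is $\pi(v)=\sum_j\pi_j(v)$.

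The copy *wants* $v$ if $g(v\mid A)>2\pi(v)$. To *take* a wanted item, it sets $w(v)=g(v\mid A)$, adds $v$ to $A$ and $I$, and removes the items $u_j$ from $I$. This keeps $I$ feasible and raises $w(I)$ by at least $w(v)/2$. Together with submodularity, this gives
$$w(I)\ge w(A)/2\qquad\text{and}\qquad f(X)\ge w(X)\ \text{ for all } X\subseteq A. \tag{6}$$

**The rule.** Set
$$\alpha=(4p+2)C,\quad r=\Big\lceil\frac{\alpha(k+d)}{\varepsilon^2}\Big\rceil,\quad \sigma=\frac{\Gamma}{\varepsilon r},\quad K=\Big\lceil\frac{2\Gamma}{\alpha\sigma}\Big\rceil=O\Big(\frac{k+d}{\varepsilon}\Big). \tag{7}$$
A chain determines the states $(A_\rho,I_\rho,w_\rho)$ of $r$ copies. It accepts $v$ if
$$\sum_{\rho\text{ wants }v}g(v\mid A_\rho)\ge r\sigma.$$
When $v$ is appended, the copies that want it take it in order of index, until the total weight assigned to $v$ first reaches $r\sigma$. Each weight is at most $\Gamma=\varepsilon r\sigma$. Hence
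$$\text{every node assigns a total weight between } r\sigma \text{ and } (1+\varepsilon)r\sigma. \tag{8}$$
An item of large gain thus enters few copies, just as it is sampled rarely in [1].

**Feeding items again.** An accepted item may still be valuable to the copies that did not take it, so covering it is not enough. Before we forget an item, it must be blocked. We achieve this by feeding it again whenever it is absent from all chains. The simulation permits this because it allows deadlines in any order. It treats each feeding as a separate stream element, while the rule sees the same item.

> **Algorithm 2:** Robust coreset with deadlines
>
> For each $\Gamma\in\{1,2,4,\dots,2^{\lceil\log_2\Delta\rceil}\}$, keep an instance of Algorithm 1 for the rule above, and a set $R$. When $v$ arrives, do the following in each instance.
>
> 1. Add $v$ to $R$.
> 2. While some $u\in R$ occurs in none of $S_0,\dots,S_m$: if $u$ has been fed more than $CK$ times, remove it from $R$; otherwise feed $u$ with its original deadline.

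> **Algorithm 3:** Construction of the solution for a query $(t,D)$
>
> 1. For each $\Gamma$, let $S$ be a temporary duplicate of the chain provided for $t$. While $|S|<K$ and $S$ accepts some $v\in(R\cap V_t)\setminus D$, append $v$ to $S$. An item may be appended repeatedly.
> 2. Return the best set $I_\rho\setminus D$ over all copies of all resulting chains.

**Theorem 5.** *Let $f$ be non-decreasing and submodular, let the constraint be a $p$-matchoid of rank $k$, and let $\varepsilon\in(0,1)$. For arbitrary deadlines, Algorithms 2 and 3 answer every query with $|D|\le d$ and $1\le\mathrm{OPT}\le\Delta$. Their parameters can be set to give either*

1. *ratio $(1-\varepsilon)/(40p+20)$ with $O((k+d)\log(\Delta)/\varepsilon)$ words, or*
2. *ratio $(1-\varepsilon)/(8p+4)$ with $O_\varepsilon((k+d)^h\log\Delta)$ words, where $h$ depends only on $\varepsilon$.*

*For fixed $\varepsilon$, the time per arrival and per query is polynomial in $k$, $d$, $p$ and $\log\Delta$.*

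For matchings with weights in $[1,W]$, take $p=2$, $k\le n/2$ and $\Delta=nW$. The first part then gives a constant ratio with $O((n+d)\log(nW))$ words.

Under a cardinality constraint, thresholding [14] can replace the exchanges. The proof is in Appendix B.

**Theorem 6.** *In the setting of Theorem 5 with a cardinality constraint, one can achieve ratio $(1-\varepsilon)/11$ with $O((k+d)\log(\Delta)/\varepsilon^2)$ words, or ratio $(1-\varepsilon)/3$ with $O_\varepsilon((k+d)^h\log\Delta)$ words.*

For fixed $p$ and $\varepsilon$, the first size bound of Theorem 5 cannot be improved.

**Theorem 7.** *Let $c\ge1$. Suppose that a possibly randomized algorithm keeps a set $R$ of items, and answers every query that has $1\le\mathrm{OPT}\le\Delta$ with a solution from $R$ of expected value at least $\mathrm{OPT}/c$. Then on some input*
$$\mathbb E|R|\ge\frac{k+d}{2c}\cdot\frac{\log\Delta}{\log(2c)}.$$
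*This holds even offline, for an additive function and a cardinality constraint, with queries chosen without seeing $R$.*

### A. Proof of Theorem 5

We first show that repeated feeding turns covering into blocking.

**Lemma 8.** *Fix $\Gamma$, and let $S$ be the chain at the end of Step 1 of Algorithm 3. It consists of items of $V_t$, and each item of $D$ occurs in it at most once. Either $|S|=K$, or some tree of size at most $C|S|$ blocks every item of $V_t\setminus D$.*

*Proof.* Algorithm 2 feeds an item only when it occurs in no stored chain. So no stored chain repeats an item. Algorithm 3 appends only items of $V_t\setminus D$. This proves the first two claims.

Assume $|S|<K$, and let $S'$ be the chain provided for $t$. Theorem 1 gives a tree $Z\ni S'$ with $|Z|\le C|S'|<CK$ that covers every feeding of every item of $V_t$. An item of $V_t\setminus R$ was fed more than $CK$ times. At most $|Z|$ of these feedings end a chain of $Z$, so at least one of them is blocked. Hence $Z$ blocks the item.

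Every item of $(R\cap V_t)\setminus D$ is rejected by $S$, since the loop stopped before length $K$. Adding the prefixes of $S$ to $Z$ gives the required tree, of size at most $C|S'|+|S|-|S'|\le C|S|$. ∎

Next we extend the analysis of the exchange algorithm from one execution to a tree of executions. The point is that a node shared by many chains is charged only once.

**Lemma 9.** *If a tree $Z$ blocks every item of a feasible set $O$, then*
$$g(O)\le(2p+1)(1+\varepsilon)\sigma|Z|+k\sigma.$$

*Proof.* For $o\in O$, choose a chain $S^o\in Z$ that rejects it. In the state given by $S^o$, let $A_\rho^o$ be the set of items taken by copy $\rho$, and let $\pi_\rho(o)=\sum_j\pi_{\rho,j}(o)$ be the price of $o$ in that copy. The copies that want $o$ have total gain below $r\sigma$. In every other copy, the gain is at most twice the price. So
$$\sum_\rho g(o\mid A^o_\rho)\le r\sigma+2\sum_\rho\pi_\rho(o). \tag{9}$$

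Fix $\rho$. Define the *weight* of a node of $Z$ as the weight that copy $\rho$ assigns at that node, or zero if it takes nothing there. Let $W_\rho$ be the total weight of the nodes. Let $U_\rho$ be the set of items taken by copy $\rho$ at some node.

Build $U_\rho$ by visiting the nodes in order of length. By submodularity, each node increases the value of $g$ by at most its weight. Hence $g(U_\rho)\le W_\rho$. Since $A^o_\rho\subseteq U_\rho$, we obtain
$$g(O)\le g(U_\rho)+\sum_{o\in O}g(o\mid U_\rho)\le W_\rho+\sum_{o\in O}g(o\mid A^o_\rho). \tag{10}$$

Now fix a matroid $\mathcal M_j$ and $\theta\ge0$. Consider the nodes whose weight exceeds $\theta$ and whose last item lies in $N_j$. If $\pi_{\rho,j}(o)>\theta$, then $o$ lies on a circuit whose other items are last items of such nodes. So $o$ is spanned by these items. As $O\cap N_j$ is independent, the number of such $o$ is at most the number of such nodes. Integrating over $\theta$ and summing over $j$ gives
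$$\sum_{o\in O}\pi_\rho(o)\le pW_\rho, \tag{11}$$
because each item lies in at most $p$ ground sets.

Average (10) over $\rho$, and apply (9) and (11):
$$g(O)\le\frac{2p+1}{r}\sum_\rho W_\rho+k\sigma.$$
By (8), $\sum_\rho W_\rho\le(1+\varepsilon)r\sigma|Z|$, which proves the claim. ∎

*Proof of Theorem 5.* Consider the guess with $\mathrm{OPT}\le\Gamma<2\,\mathrm{OPT}$, and let $S$ be its final chain. By (7),
$$(k+d)\sigma\le\varepsilon\Gamma/\alpha\le2\varepsilon\,\mathrm{OPT}/\alpha. \tag{12}$$
Each deleted item occurs in $S$ at most once. By (6) and (8), the returned set has value at least
$$\frac1r\sum_\rho w_\rho(I_\rho\setminus D)\ge\frac{\sigma|S|}2-(1+\varepsilon)d\sigma\ge\frac{\sigma|S|}2-2d\sigma. \tag{13}$$

If $|S|=K$, then $\sigma|S|/2\ge\Gamma/\alpha\ge\mathrm{OPT}/\alpha$. Otherwise, apply Lemmas 8 and 9 to an optimal set $O$, for which $g(O)=\mathrm{OPT}$:
$$\mathrm{OPT}\le\alpha(1+\varepsilon)\frac{\sigma|S|}2+k\sigma.$$
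In both cases $\sigma|S|/2\ge(1-\varepsilon)\mathrm{OPT}/\alpha-k\sigma$. By (12) and (13), the returned value is at least $(1-5\varepsilon)\mathrm{OPT}/\alpha$. Taking $C=10$ or $C=2+\varepsilon$, and rescaling $\varepsilon$, gives the two ratios.

We turn to the memory. Between arrivals, every item of $R$ lies in a stored chain. During an arrival, $R$ gains one item and then only shrinks. So Theorem 1 also bounds $|R|$.

The $r$ copies need not be stored. At each node we record the index of the last copy that took its item. Copy $\rho$ takes the item exactly when it wants it and $\rho$ is at most this index. The copies can thus be replayed one at a time in $O(K)$ words. There are $O(\log\Delta)$ guesses, which gives the stated bounds.

Finally, an arrival causes at most $|R|(CK+1)$ feedings per guess, and a query appends at most $K$ items per guess. Each of these operations takes polynomial time. ∎

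### B. Proof of Theorem 7

We repeat the standard $\Omega(k+d)$ instance [2] at every scale. Let $L=\lfloor\log_{2c}\Delta\rfloor$. For $i=0,\dots,L$, create a group $G_i$ of $k+d$ items, each with value $(2c)^i/k$ and deadline $L-i$.

Consider the query with $t=L-i$, where $D$ is a uniformly random $d$-subset of $G_i$. The live groups are $G_0,\dots,G_i$, and $\mathrm{OPT}=(2c)^i\in[1,\Delta]$. Any $k$ items from the groups below $G_i$ contribute at most $\mathrm{OPT}/(2c)$. Each stored item of $G_i$ survives with probability $k/(k+d)$. The guarantee therefore implies
$$\frac{\mathbb E|R\cap G_i|}{k+d}+\frac1{2c}\ge\frac1c.$$
The set $R$ does not depend on the query, so we may sum over the $L+1$ groups. ∎

## VI. Conclusion

For non-decreasing submodular maximization under a fixed number of matroids, with the optimum in $[1,\Delta]$, a constant approximation requires and admits a coreset of size $\Theta((k+d)\log\Delta)$. Here $d$ counts only the unannounced deletions. Any number of announced deletions, in any order, costs a constant factor in the ratio and a factor $O(\log\Delta)$ in memory.

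The main tool is a simulation that replaces one execution of a greedy rule by a small tree of executions. It applies whenever the analysis of the rule can charge each node of that tree once.

Several questions remain open. We do not know whether the loss $2+\varepsilon$ is achievable in linear memory, or what the best ratio for matroids and matchings is under arbitrary deadlines. Our update time is a large polynomial, and we have not evaluated the algorithms empirically. We have also not treated non-monotone objectives.

## Appendix

### A. Loss $2+\delta$ with polynomial memory

We prove the second memory bound of Theorem 1. Take $\gamma=1/(1+\delta)$ and $a=\delta/2$. Then $C=2+\delta$ and $\mu<1$. Let $\kappa=(a+\mu)/(1+a)<1$, and fix $\eta\in(0,\lambda]$ with $\eta+\mu(1+\eta)\le1$. All constants below depend only on $\delta$.

Consider the list at the end of Algorithm 1. A *$Q$-segment* is a set of consecutive runs, not containing the sentinel, whose slacks are at most $Q$ and whose values $\mathrm{lo}_i$ lie in an interval of length $2Q/\kappa$. Let $N(Q)$ be the largest size of a $Q$-segment. It is non-decreasing in $Q$, and it is zero for $Q<1$. All values $\mathrm{lo}_i$ lie in $[-K,K]$, so the number of runs is at most $N(K)+1$.

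Fix a $Q$-segment with $Q\ge1$. Call a run a *record* if its value $\mathrm{lo}_i$ is smaller than that of every earlier run in the segment.

*Runs between records.* Let $i$ be a record, and let $i+1,\dots,j$ be the non-records that directly follow it. For $i+2\le x\le j$, the pair $(i,x)$ is left-linked by (2), so it is not safe. By Lemma 2,
$$\mathrm{lo}_i\le\mathrm{lo}_x\le s_x<\beta_{ix}\le\mathrm{hi}_i.$$
Hence $(1+a)q_x=s_x-\mathrm{lo}_x<(a+\mu)q_i$, that is, $q_x<\kappa q_i$. Also $\mathrm{hi}_i-\mathrm{lo}_i\le2q_i$. So the runs $i+2,\dots,j$ form a $\kappa q_i$-segment. The record and its followers number at most $2+N(\kappa q_i)$.

*Number of records.* Let $i<j$ be records with $q_i\le(1+\eta)q_j$ and $b_i\le b_j+\eta q_j$. By (2), $\ell_{ij}\ge\mathrm{lo}_j$, so the pair is right-linked. Moreover,
$$\mathrm{hi}_i\le b_j+(\eta+\mu(1+\eta))q_j\le s_j.$$
By Lemma 2, the pair is safe whether or not it is left-linked. Therefore $j=i+1$.

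It follows that, for any $y\le Q$, at most two records have slack in $(y/(1+\eta),y]$ and debt in a given interval of length $\eta y/(1+\eta)$. All debts in the segment lie in an interval of length $(2/\kappa+1)Q$. So at most $c_1Q/y$ records have slack in $(y/(1+\eta),y]$, for a constant $c_1$.

*The recurrence.* Let $y$ range over the numbers $Q,\ Q/(1+\eta),\ Q/(1+\eta)^2,\dots$ that are at least $1$. We have shown that
$$N(Q)\le\sum_y\frac{c_1Q}{y}\big(2+N(\kappa y)\big).$$
Put $c_2=c_1(1+\eta)/\eta$, and choose $\nu\ge2$ with $c_2\kappa^\nu\le1/2$. We claim that $N(Q)\le4c_2Q^\nu$. This is clear for $Q<1$. If it holds for all arguments up to $\kappa Q$, then summing the two geometric series gives
$$N(Q)\le2c_2Q+c_2\kappa^\nu\cdot4c_2Q^\nu\le4c_2Q^\nu.$$
The claim follows by induction. There are thus $O_\delta(K^\nu)$ runs, and they occupy $O_\delta(K^{\nu+1})$ words. ∎

### B. Streaming algorithm for a cardinality constraint

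We prove Theorem 6. Let the guesses $\Gamma$ be the powers of $1+\varepsilon$ in $[1,(1+\varepsilon)\Delta]$. Use (7) with $\alpha=C+1$, and put $\tau=\Gamma/(\alpha k)$.

A copy now holds only $A$ and $w$, and it wants $v$ if $g(v\mid A)\ge\tau$. Its candidate solution is $A\setminus D$ if this set has at most $k$ items, and any $k$ of its items otherwise. The rest of Algorithms 2 and 3 is unchanged, so (8) and Lemma 8 still hold.

Take the guess with $\mathrm{OPT}\le\Gamma\le(1+\varepsilon)\mathrm{OPT}$. It satisfies (12). Let $S$ be its final chain. If $|S|=K$, then $\sigma|S|\ge\mathrm{OPT}/\alpha$.

Otherwise, Lemma 8 gives a tree of size at most $C|S|$ that blocks an optimal set. Inequality (10) holds as before, and (9) becomes $\sum_\rho g(o\mid A_\rho^o)\le r\sigma+r\tau$. Averaging over the copies gives
$$\mathrm{OPT}\le(1+\varepsilon)C\sigma|S|+k\tau+k\sigma.$$
Since $k\tau\le(1+\varepsilon)\mathrm{OPT}/\alpha$, in both cases
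$$\sigma|S|\ge(1-2\varepsilon)\mathrm{OPT}/\alpha-k\sigma.$$
By (8) and (12), some copy satisfies
$$w_\rho(A_\rho\setminus D)\ge\sigma|S|-2d\sigma\ge(1-6\varepsilon)\mathrm{OPT}/\alpha.$$
Its candidate is either $A_\rho\setminus D$, or a set of $k$ items with total weight at least $k\tau\ge\mathrm{OPT}/\alpha$. As $f(X)\ge w_\rho(X)$ for $X\subseteq A_\rho$, the ratio is at least $(1-6\varepsilon)/(C+1)$.

There are $O(\log(\Delta)/\varepsilon)$ guesses. Taking $C=10$ or $C=2+\varepsilon$, and rescaling $\varepsilon$, completes the proof. ∎
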